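# Shortest Paths, Currents, Maximum Flows and Random Walks: A Classification of Consistent Medial Centralities

Claude

*Autonomous unpublished manuscript*

## Abstract

A medial centrality scores a node by the traffic it carries from a source to a target, so it rests on a model of how traffic moves. Existing axiomatizations start from a chosen model. We ask which models are possible at all. We consider measures that route one unit of traffic in directed networks with arbitrary positive edge lengths and capacities, and we impose four consistency axioms and monotonicity. We prove that such a measure either uses only shortest paths or is given by a power-law electrical current, the most evenly spread maximum flow, or a forward or backward random walk. We do not classify how ties between shortest paths are broken. In every other case, the measure is determined by its value at one node of one four-node multigraph. For undirected networks and cycle-free traffic, the four consistency axioms suffice and the random walks disappear. In particular, we obtain axiomatizations of Newman's Current-Flow Betweenness and of a normalized version of Flow Betweenness.

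## 1 Introduction

Medial centralities measure how much other nodes depend on a given node to reach each other. To define one, we must decide how traffic crosses the network [4], and the literature offers four main answers. Betweenness Centrality sends it along shortest paths [10]. Flow Betweenness sends it along a maximum flow [11]. Current-Flow Betweenness treats it as an electrical current [5, 17]. Random Walk Betweenness lets it wander until it hits the target [1]. These models come from different disciplines, and it is not apparent why the list should end with them.

Kośny and Skibski [13] began the axiomatic study of medial centralities. For directed graphs with one target, they characterized Betweenness, Stress and Random Walk Betweenness. Each characterization adds axioms specific to one model of transmission to a common core. They asked how to bring Flow Betweenness into such a system, and they named undirected and edge-weighted graphs as further directions.

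We address these questions by classifying the models themselves. We allow any rule that routes one unit of traffic from a source to a target in networks whose edges have lengths and capacities, and we impose five axioms. *Edge Subdivision* and *Edge Split* say that cutting an edge across or along changes nothing. *Module Locality* says that a part of the network with one entry and one exit distributes its traffic as it would on its own. *Node Split* says that a node handling two separate streams can be replaced by two nodes, one for each stream. *Monotonicity* says that improving one of two disjoint routes does not take traffic from it. No axiom mentions potentials, optimization or a Markov chain.

Our main result is that a measure satisfying these axioms belongs to one of the four classic models. It uses only shortest paths, or it is an electrical current with a power law in place of Ohm's law, or it is the most evenly spread maximum flow, or it is a random walk run from the source or backwards from the target.

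Outside the shortest-path case, one number identifies the measure: the centrality $\theta$ of one node in a fixed four-node multigraph. Table 1 lists all values that $\theta$ can take.

| $\theta$ | Measure | Uses lengths | Uses capacities |
|---|---|---|---|
| $0$ | shortest paths only | yes | at most for ties |
| in $(0,1/4)$ | $p$-Flow Betweenness, $1<p<\infty$ | yes | yes |
| in particular $1/7$ | Current-Flow Betweenness ($p=2$) | yes | yes |
| $1/4$ | $\infty$-Flow Betweenness (maximum flow) | no | yes |
| $1/3$ | Reverse Random Walk Betweenness | no | yes |
| $1/2$ | Random Walk Betweenness | no | yes |

*Table 1: Medial centralities that satisfy the five axioms on directed networks.*

For undirected networks with cycle-free traffic, we prove the corresponding classification without Monotonicity and without any continuity assumption. In that setting we also characterize Current-Flow Betweenness on unweighted multigraphs by three axioms.

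The results have two limits. In the shortest-path case we obtain agreement with Betweenness Centrality only where the shortest path is unique. Also, our maximum-flow measure is normalized for each source and target, and it is not the variant of Flow Betweenness defined by deleting a node.

### 1.1 Related Work

The closest work is [13], which builds on the axiomatization of PageRank by Wąs and Skibski [18]. Module Locality is in the spirit of Locality and Target Proxy from [13], and we borrow from there the use of an Atom axiom to select one measure. We know of no earlier axiomatization of Current-Flow Betweenness or of a centrality based on routing a maximum flow. Defining a centrality from an arbitrary routing scheme is the approach of Dolev, Elovici and Puzis [9].

Power-law currents are classical. Gurvich [12] studies them in directed graphs, including their shortest-path and maximum-flow limits. He also recalls that they are the only monotone conductance laws under which two-terminal networks have a numerical resistance. Calvert and Keady [7] single them out by the absence of Braess's paradox. These results assume that flows are driven by potentials, which we have to derive.

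Node Split is an instance of Nash's independence of irrelevant alternatives [16]. On parallel routes, Module Locality gives Luce's choice axiom [14]. Csiszár [8] derives least squares and entropy methods from consistency and continuity, for rules defined on all systems of linear constraints. Moulin and Sethuraman [15] study consistent flows in bipartite rationing. In our proofs, Lemma 5 is a variant of the functional equation of Bohnenblust [2]. Cutting a network along levels of equal potential goes back to Brooks, Smith, Stone and Tutte [6]. For axioms used to compare centralities from different classes, see Boldi and Vigna [3].

## 2 Preliminaries

Graphs are finite and may have parallel edges and loops. They are directed, except in Section 5 and its proofs. A *walk* may repeat nodes and edges, while a *path* may not.

### 2.1 Our Setting

A *network* $N$ is a graph with a *source* $s$ and a *target* $t\neq s$ such that $t$ is reachable from $s$, no edge enters $s$ and no edge leaves $t$. All other nodes are *inner*. Every edge $e$ has a real *length* $\ell_e>0$ and a real *capacity* $c_e>0$. Capacity describes the width of an edge and is not an upper bound on its traffic.

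To evaluate a connected pair of nodes in an arbitrary graph, one deletes the edges leaving the target and attaches a new source to the old one. The usual centralities are sums over such pairs, so we study a single pair.

We write $(\ell,c)$ for the network with one edge, and $I=(1,1)$. A *chain* is a network that consists of one path. The *series composition* $AB$ identifies the target of $A$ with the source of $B$. The *parallel composition* $A\parallel B$ identifies the two sources and the two targets.

A non-negative function $f$ on edges is *conservative* if one unit leaves $s$ and inflow equals outflow at every inner node. An edge is *active* if $f_e>0$ and *idle* otherwise. Its *density* is $f_e/c_e$. A node is active if it touches an active edge, and a walk is active if all its edges are. A *flow* is a conservative function in which every active edge lies on an active $s$–$t$ walk. Flows may contain cycles. Every conservative function without active cycles is a flow.

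A *medial centrality* $F$ assigns a flow $F(N)$ to every network, in a way invariant under isomorphisms. The centrality $F_v(N)$ of a node $v\ne s$ is the flow entering $v$, and $F_s(N)=1$. Under Axiom 1 below, the flow on an edge equals the centrality of a node placed in its middle, so the node values determine the edge values.

### 2.2 Centralities

**Definition 1.** $F$ is *geodesic* if, in every network, every active $s$–$t$ walk is a shortest path with respect to $\ell$.

A geodesic centrality equals Betweenness Centrality on every network with a unique shortest path.

**Definition 2.** For $1<p<\infty$, *$p$-Flow Betweenness* selects the conservative function that minimizes
$$\mathcal E_p(f)=\sum_e \ell_e c_e\,(f_e/c_e)^p.$$

The minimizer is unique by strict convexity, and it has no active cycle. We call the case $p=2$ *Current-Flow Betweenness*. If undirected edges are represented by pairs of opposite edges, then by Thomson's principle it is the electrical current for resistances $\ell_e/c_e$. It thus gives Newman's measure [17].

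**Definition 3.** *$\infty$-Flow Betweenness* selects the conservative function whose list of densities, sorted from the largest, is lexicographically smallest.

Lemma 1 shows that this function is unique. It minimizes the largest density, so it is a maximum flow for the capacities $c$, scaled to value one. Hence $F_v$ is the fraction of a maximum flow that passes through $v$, the quantity behind Flow Betweenness [11].

**Definition 4.** An edge is *live* if $t$ is reachable from its end. A packet starts at $s$ and, until it reaches $t$, follows a live outgoing edge chosen with probability proportional to capacity. *Random Walk Betweenness* assigns to each edge the expected number of its traversals. *Reverse Random Walk Betweenness* does the same after reversing all edges and exchanging $s$ and $t$.

If capacities equal one and every node reaches $t$, Random Walk Betweenness is the measure from [13] with one source.

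## 3 Classification of Medial Centralities

### 3.1 Consistency Axioms

A *module* of $N$ is a subgraph $A$ that is itself a network, with its own source and target, and whose inner nodes are inner nodes of $N$ touching no edge outside $A$. A network $N'$ is a *split* of $N$ if $N$ is obtained from $N'$ by merging some groups of inner nodes. The two networks then have the same edges.

**Axiom 1.** (Edge Subdivision) If an edge $(\ell+\ell',c)$ is replaced by the chain $(\ell,c)(\ell',c)$, then both new edges carry the flow of the old one and no other flow changes.

**Axiom 2.** (Edge Split) If an edge $(\ell,c+c')$ is replaced by parallel edges $(\ell,c)$ and $(\ell,c')$, then their flows add up to the flow of the old one and no other flow changes.

**Axiom 3.** (Module Locality) For every module $A$ of $N$, the restriction of $F(N)$ to $A$ equals $\lambda F(A)$ for some number $\lambda$. We say that $A$ *carries* $\lambda$.

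**Axiom 4.** (Node Split) If $N'$ is a split of $N$ and $F(N)$ is a flow in $N'$, then $F(N')=F(N)$.

*Edge Subdivision* and *Edge Split* fix the meaning of the two weights: lengths add in series and capacities add in parallel.

*Module Locality* lets the rest of the network decide how much traffic enters a module, but not how that traffic is distributed inside.

*Node Split* concerns an operation that only removes routing options. If the traffic can still move exactly as before, it does. For example, a broker who runs two independent lines of business changes nothing by registering them as two firms.

### 3.2 Monotonicity Axiom

The *share* $\operatorname{sh}(A,B)$ is the amount carried by $A$ in $A\parallel B$.

**Axiom 5.** (Monotonicity) For chains $A$ and $B$, the share $\operatorname{sh}(A,B)$ does not decrease when an edge of $A$ is shortened or its capacity is increased.

We can now state the main result.

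**Theorem 1.** *A medial centrality that is not geodesic satisfies Edge Subdivision, Edge Split, Module Locality, Node Split and Monotonicity if and only if it is one of the following:*

1. *$p$-Flow Betweenness for some $1<p<\infty$;*
2. *$\infty$-Flow Betweenness;*
3. *Random Walk Betweenness;*
4. *Reverse Random Walk Betweenness.*

*There are also geodesic centralities that satisfy the five axioms.*

*Sketch of the proof.* The full proof is in Appendix A. If one of two parallel edges can be idle, then $F$ is geodesic (Lemma 4). Otherwise, every chain has a numerical resistance, and resistances in series combine by an associative, homogeneous and monotone operation. This operation must be a power sum, the maximum, the minimum or one of the two projections (Lemma 5).

We pass from chains to all networks by using Node Split in two directions. Pulling walks out of a network gives conditions that $F(N)$ must meet (Lemma 3). Presenting a network as a split of a series of parallel bundles identifies $F(N)$ (Lemma 7). Power sums yield the $p$-flows, the maximum yields the $\infty$-flow and the projections yield the random walks. The minimum is contradictory (Lemma 8). ∎

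None of Axioms 1–4 can be omitted. Each measure below satisfies the other four axioms, but it is neither geodesic nor on the list.

- Without Edge Subdivision: the $2$-flow computed with lengths $\ell_e^2$.
- Without Edge Split: the $2$-flow computed with capacities $c_e^2$.
- Without Module Locality: the minimizer of $\mathcal E_2+\mathcal E_3$.
- Without Node Split: the random walk restricted to edges that lie on $s$–$t$ paths.

Betweenness Centrality itself breaks ties in a way that violates Node Split. Take three unit edges from $s$ to $v$ and three from $v$ to $t$, so that each carries $1/3$. If one incoming and one outgoing edge are moved to a new node, that node receives only $1/5$.

## 4 Axiomatization of Individual Centralities

Let $T$ be the network on nodes $s,u,v,t$ with six edges from $s$ to $t$, six from $s$ to $u$, two from $u$ to $v$ and three from $v$ to $t$. All lengths and capacities equal one.

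**Axiom 6.** (Atom $\theta$) $F_u(T)=\theta$.

**Theorem 2.** *A medial centrality satisfying Axioms 1–5 and Atom $\theta$ exists if and only if $\theta\in[0,\frac14]\cup\{\frac13,\frac12\}$. For $\theta=0$, every such centrality is geodesic. For $\theta>0$, it is unique and is given by Table 1.*

*Proof.* We compute $\theta$ for each case of Theorem 1. A geodesic centrality gives $0$. The random walk gives $6/12$ and the reverse random walk gives $3/9$. The maximum flow gives $2/8$. For $1<p<\infty$, minimizing $\mathcal E_p$ gives
$$\theta=\frac{1}{1+\left(1+2^{p-1}+3^{p-1}\right)^{1/(p-1)}}.$$
This is a continuous, strictly increasing function of $p$ with range $(0,\frac14)$, and it equals $1/7$ for $p=2$. ∎

## 5 Axiomatization in Undirected Networks

An *undirected network* is an undirected graph with lengths, capacities and two distinct connected nodes $s,t$. Here we consider net traffic without circulation. A flow gives a direction and a positive value to some edges, so that the result is conservative and has no directed cycle. In particular, loops are idle and nothing enters $s$ or leaves $t$.

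The axioms read as before, where a negative $\lambda$ in Module Locality reverses the directions. In Definitions 2 and 3, each edge may now be used in either direction.

**Theorem 3.** *On undirected networks, a medial centrality that is not geodesic satisfies Edge Subdivision, Edge Split, Module Locality and Node Split if and only if it is $p$-Flow Betweenness for some $1<p\le\infty$.*

*Sketch of the proof.* The proof of Theorem 1 uses only three consequences of Monotonicity, and Appendix B derives them from the other axioms. The main step shows that if the series operation were not monotone, the axioms would force two different flows in one Wheatstone bridge. ∎

In a triangle with unit lengths and capacities, $p$-Flow Betweenness gives the inner node $1/(1+2^{1/(p-1)})$. Thus Axioms 1–4 with the value $1/3$ characterize Current-Flow Betweenness, and with the value $1/2$ they characterize $\infty$-Flow Betweenness.

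For Current-Flow Betweenness we can also do without weights.

**Axiom 7.** (Cycle Atom) If $P$ is a chain of $k\geq1$ unit edges, then $\operatorname{sh}(P,I)=1/(k+1)$.

**Theorem 4.** *A medial centrality defined only on undirected networks with unit lengths and capacities satisfies Module Locality, Node Split and Cycle Atom if and only if it is Current-Flow Betweenness.*

The proof is in Appendix C.

## 6 Conclusions

We showed that five axioms confine a medial centrality that routes unit traffic in weighted networks to the four classic models of transmission. Outside the shortest-path case, choosing a measure amounts to choosing one number.

Two questions remain open. The first is to classify the ways of breaking ties between shortest paths that the axioms allow. The second is whether Monotonicity can be dropped for directed networks, as it can for undirected ones.

## A Proof of Theorem 1

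### A.1 Centralities ⇒ Axioms

**Lemma 1.** *The measures listed in Theorem 1 are well defined and satisfy Axioms 1–5. So does the geodesic centrality obtained by applying any of them to the union of all shortest $s$–$t$ paths.*

*Proof.* **Finite $p$.** Subdivision preserves $\mathcal E_p$. For a fixed total flow, two parallel edges of equal length have the least energy when their densities are equal, and this is the energy of the merged edge. The restriction of the minimizer to a module is optimal for the amount it carries, so Module Locality follows from the homogeneity of $\mathcal E_p$. A split only shrinks the set of conservative functions, which gives Node Split. Two parallel chains divide the flow in inverse proportion to $(\sum_e\ell_ec_e^{1-p})^{1/(p-1)}$, which gives Monotonicity.

**The case $p=\infty$.** A lexicographic minimizer $f$ exists by compactness. It has the following property.

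> $(*)$ If $g$ is conservative and $g_e<f_e$, then some edge $e'$ has $g_{e'}>f_{e'}$ and $f_{e'}/c_{e'}\ge f_e/c_e$.

Otherwise, a small step from $f$ towards $g$ would improve the sorted list.

At most one conservative function satisfies $(*)$. Suppose that $f\ne g$ both do. Among the edges on which they differ, take the largest density attained by either function, say $f_e/c_e$. Then $(*)$ gives another such edge with $g_{e'}/c_{e'}>f_e/c_e$, a contradiction.

Property $(*)$ excludes active cycles. It survives subdivision, restriction to a module with rescaling, and shrinking of the set of conservative functions. It also survives an edge split in which both parts keep the old density. Indeed, if $g$ lowers one part without lowering their total, the other part serves as $e'$. In every other case we merge the parts and apply $(*)$ in the old network. Finally, two parallel chains divide the flow in proportion to their smallest capacities, which gives Monotonicity.

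**Random walks.** Random Walk Betweenness is the only flow in which, at each node, all live outgoing edges have the same density. This holds because a flow vanishes on edges that are not live, and the remaining conditions are the equations for expected visits in an absorbing Markov chain.

This description survives subdivision and proportional edge splits. It survives node splits, because an edge that is live in the split was live before. If a module contains an active edge, then its edges are live in the module exactly when they are live in $N$. Hence the rescaled restriction meets the description in the module. Two parallel chains divide the flow in proportion to the capacities of their first edges, which gives Monotonicity. All axioms are invariant under reversal, which covers the reverse walk.

**Geodesic versions.** Let $N_0$ be the union of the shortest paths of $N$. Axioms 1, 2 and 5 are immediate. If a module $A$ shares an edge with $N_0$, then its edges in $N_0$ are those of $A_0$, which gives Axiom 3. Suppose that $F(N)$ is a flow in a split $N'$. Then the $s$–$t$ distance is unchanged, and $N'_0$ arises from a split of $N_0$ by deleting idle edges. Axiom 4 follows from Node Split and Lemma 2(a) below, applied to the underlying measure. ∎

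### A.2 Axioms ⇒ Centralities

Let $F$ satisfy Axioms 1–5. Monotonicity will be used only through three statements, labeled (M1)–(M3). Networks $A$ and $B$ are *equivalent*, written $A\sim B$, if $\operatorname{sh}(A,B)=1/2$.

**Lemma 2.** (Basic Operations)

- *(a) Deleting idle edges or isolated nodes changes no flow.*
- *(b) Parallel edges of equal length carry flows proportional to their capacities.*
- *(c) If branches $A_i,A_j$ of $A_1\parallel\dots\parallel A_k$ carry $w_i,w_j$ with $w_i+w_j>0$, then $\operatorname{sh}(A_i,A_j)=w_i/(w_i+w_j)$.*
- *(d) If $\operatorname{sh}(A,A')=\operatorname{sh}(B,B')=\alpha$, then $\operatorname{sh}(AB,A'B')=\alpha$.*
- *(e) If a module $A$ is replaced by $B\sim A$, then $B$ carries what $A$ carried and no other flow changes.*

*All parts except (b) use only Module Locality and Node Split.*

*Proof.* (a) Move the inner ends of the edges to be deleted to new nodes. By Node Split, the flow does not change. The remaining edges form a module that carries $1$.

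(b) Fix an edge of capacity $C$. Let $\varphi(c)$ be the flow on a part of capacity $c$ split off from it, and let $\varphi(C)$ be its own flow. Splitting into three parts, or into two if $c+c'=C$, shows that $\varphi(c+c')=\varphi(c)+\varphi(c')$. A non-negative additive function is linear.

(c) The network $A_i\parallel A_j$ is a module.

(d) In $(A\parallel A')(B\parallel B')$, both $A$ and $B$ carry $\alpha$. Hence the flow of this network is also a flow in its split $AB\parallel A'B'$.

(e) Let $N'$ be the result of the replacement in $N$. Form $M$ from $N\parallel N'$ by merging the two copies of every inner node of $N$ that is not inner in $A$. In $M$, each edge outside $A$ appears as two parallel copies, which carry equal flows by symmetry. Moreover, $A\parallel B$ is a module, so $A$ and $B$ carry equal amounts. Therefore $F(M)$ is a flow in $N\parallel N'$, in which $N$ and $N'$ each carry $1/2$. Node Split and Module Locality give the claim. ∎

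We call a network of the form $INI$ *padded*. By Module Locality, $F(N)$ is the restriction of $F(INI)$, so it suffices to identify $F$ on padded networks. In a padded network, both ends of every idle edge are inner.

**Lemma 3.** (Unrolling) *Let $f=F(N)$, let $W_1,W_2$ be active $s$–$t$ walks and let $\varepsilon>0$ be small. Let $P_i$ be the chain with an edge $(\ell_e,\varepsilon c_e/f_e)$ for each successive edge $e$ of $W_i$.*

- *(a) If non-empty subwalks of $W_1$ and $W_2$ have the same start $u$ and the same end $v$, then the corresponding subchains of $P_1$ and $P_2$ are equivalent.*
- *(b) Let $R$ be a path or cycle of idle edges from an inner node $u$ of $W_1$ to an inner node $v$ of $W_2$. Let $X$ be $P_1\parallel P_2$ with $R$ added as a chain from a copy of $u$ on $P_1$ to a copy of $v$ on $P_2$. Then $R$ is idle in $F(X)$.*

*Proof.* For every occurrence of an edge $e$ in $W_1$ or $W_2$, split off from $e$ a parallel edge of capacity $\varepsilon c_e/f_e$. For small $\varepsilon$, some capacity of $e$ remains. By Lemma 2(b), each new edge carries $\varepsilon$.

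Give the new edges their own inner nodes, so that they form $P_1$ and $P_2$. We still have a flow, because the remainder on the old edges is conserved at inner nodes and is positive wherever $f$ was. It remains a flow if we keep the two relevant copies of $u$ merged, and likewise those of $v$. It also remains a flow if, instead, we give $R$ its own inner nodes and attach it to the copies of $u$ and $v$. In each case, Node Split shows that $F$ selects this flow.

In the first case, the two subchains form a module and each carries $\varepsilon$. In the second, $X$ is a module that carries $2\varepsilon$. ∎

Write $a\prec b$ if $\operatorname{sh}((a,1),(b,1))=1$. The capacities are irrelevant here, as Lemma 2(b,c) shows when applied to $(a,1)\parallel(a,c)\parallel(b,1)\parallel(b,c')$. Monotonicity gives:

> **(M1)** If $a\prec b$ and $b\le b'$, then $a\prec b'$.

Since $a\prec a$ is false, $a\prec b$ implies $a<b$.

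**Lemma 4.** (Shortest Paths) *If $a\prec b$ for some $a,b$, then $F$ is geodesic.*

*Proof.* **Edges.** By Lemma 2(d) and Edge Subdivision, multiplying both lengths by a positive integer does not change the share. So $\prec$ is invariant under positive rational scaling.

Let $q>1$ be rational. By (M1), $a\prec q^na$ for some $n$. In the parallel composition of the edges $(q^ia,1)$, $0\le i\le n$, the last edge is idle by Lemma 2(c). Hence some active edge is followed by an idle one, and rescaling gives $a\prec qa$.

Now let $x<y$, and choose rational multiples $x',y'$ of $a$ with $x<x'<y'<y$. Then $x'\prec y'$, so $x'\prec y$. In $(x,1)\parallel(x',1)\parallel(y,1)$, the third edge is therefore idle. The first is active because $x'\prec x$ is false. Thus $x\prec y$.

**Chains.** Let chain $A$ be shorter than chain $B$. Subdivide both so that their nodes lie at the same fractions of their total lengths. Each edge of $A$ is then shorter than the corresponding edge of $B$, so Lemma 2(d) gives $\operatorname{sh}(A,B)=1$.

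**Networks.** Let $N$ be padded. By Lemma 3(a) and the previous step, all active $s$–$t$ walks have the same length. Hence, for an active node $v$, all active walks from $s$ to $v$ have the same length $d(v)$.

Suppose that some $s$–$t$ path is shorter than $d(t)$, and cut it at its active nodes. Traversing an active edge raises $d$ by at most its length. So some piece is an idle path $R$, from an active node $u$ to an active node $v$, with $d(u)+\ell(R)<d(v)$.

Take active $s$–$t$ walks through $u$ and through $v$, and form $X$ as in Lemma 3(b). Write $P_1=A_1B_1$, cut at $u$, and $P_2=A_2B_2$, cut at $v$. Then
$$\ell(A_2)>\ell(A_1)+\ell(R),\qquad \ell(B_1)>\ell(R)+\ell(B_2).$$
After subdividing, we can write $A_2=A_2'A_2''$ and $B_1=B_1'B_1''$ so that the first branch is strictly the shortest in each factor of
$$(A_1\parallel A_2')\,(R\parallel A_2''\parallel B_1')\,(B_2\parallel B_1'').$$
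In this network, all traffic follows $A_1RB_2$. The network $X$ is a split of it that retains this path. By Node Split, $R$ carries $1$ in $X$, contradicting Lemma 3(b). ∎

From now on, assume that $a\prec b$ never holds. Define the *resistance* of a chain by $r(A)=\operatorname{sh}(I,A)/\operatorname{sh}(A,I)$. By Lemma 2(b,c), an edge $e$ has resistance $r_e=\rho(\ell_e)/c_e$, where $\rho(\ell)=r((\ell,1))\in(0,\infty)$ and $\rho(1)=1$.

> **(M2)** Every chain has a finite positive resistance.

Indeed, by Monotonicity and Edge Subdivision, its resistance lies between those of two single edges of the same total length, one with its largest capacity and one with its smallest.

Applying Lemma 2(c) with $I$ as an extra branch, we see that parallel chains divide the flow in inverse proportion to their resistances. In particular, chains are equivalent exactly when their resistances are equal.

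By Lemma 2(d), if $r(A)/r(A')=r(B)/r(B')$, then $r(AB)/r(A'B')$ has the same value. Hence
$$r(AB)=r(A)\oplus r(B)$$
for an operation $\oplus$ on $(0,\infty)$ that is associative and *homogeneous*, meaning $\lambda x\oplus\lambda y=\lambda(x\oplus y)$. Edge Subdivision gives $\rho(\ell+\ell')=\rho(\ell)\oplus\rho(\ell')$. Monotonicity gives:

> **(M3)** The function $\rho$ is non-decreasing, and $\oplus$ is non-decreasing in each argument.

**Lemma 5.** (Series Law) *One of the following holds.*

- *For some $\beta>0$, $\rho(\ell)=\ell^\beta$ and $x\oplus y=(x^{1/\beta}+y^{1/\beta})^\beta$.*
- *$\rho\equiv1$, and $x\oplus y$ is one of the operations $\max(x,y)$, $\min(x,y)$, $x$, $y$.*

*Proof.* For a positive integer $n$, the value $\rho(n)$ is the $\oplus$-sum of $n$ ones. Homogeneity gives $\rho(mn)=\rho(m)\rho(n)$. Comparing $n^k$ with powers of $2$ and using (M3), we get $\rho(n)=n^\beta$ with $\beta=\log_2\rho(2)\ge0$.

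Let $\beta>0$. The identity $a^\beta\oplus b^\beta=(a+b)^\beta$ holds for positive integers. It extends to positive rationals by homogeneity and to positive reals by (M3). Then $\rho^{1/\beta}$ is positive and additive, so $\rho(\ell)=\ell^\beta$.

Let $\beta=0$. Then $x\oplus x=x$ and $\rho(2\ell)=\rho(\ell)$, so $\rho\equiv1$ by (M3). For $y>1$ we have $1\le 1\oplus y\le y$. Call $y$ *fixed* if $1\oplus y=y$ and *absorbed* if $1\oplus y=1$.

The function $1\oplus y$ is non-decreasing, and $(1\oplus y)/y=y^{-1}\oplus1$ is non-increasing. So all numbers between $1$ and a fixed number are fixed, and likewise for absorbed numbers. Thus the two kinds cannot both occur.

Put $w=1\oplus y$. Associativity gives $1\oplus w=w$ and $w\oplus y=w$. If $1<w<y$, then $w$ is fixed and $y/w$ is absorbed, which is impossible. Hence either all $y>1$ are fixed or all are absorbed. The same argument applies to $y\oplus1$. By homogeneity, the four combinations are the four listed operations. ∎

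Let $f=F(N)$. The *voltage* of a non-empty active walk $e_1\dots e_k$ is $f_{e_1}r_{e_1}\oplus\dots\oplus f_{e_k}r_{e_k}$. This is $\varepsilon$ times the resistance of the corresponding chain in Lemma 3. Every active walk extends to an active $s$–$t$ walk, so Lemma 3(a) gives:

> **(V)** Non-empty active walks with the same start and the same end have equal voltages.

**Lemma 6.** (No Cycles) *If $\oplus$ is a power sum, the maximum or the minimum, then $F$ never has an active cycle.*

*Proof.* Let $C$ be an active cycle. Since $t$ is not on $C$, some active edge $e$ leaves the node set of $C$. For a power sum, the walk that goes around $C$ and then takes $e$ has a larger voltage than $e$ alone, contradicting (V).

For the maximum, replace $e$ by the equivalent chain $e'e$, where $r_{e'}$ is very small. By Lemma 2(e), the flows on $C$ do not change and $e'$ carries $f_e$. Now the walks $Ce'$ and $e'$ have different voltages, contradicting (V). For the minimum, do the same with $r_{e'}$ very large. ∎

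A *layering* of a flow $f$ in $N$ places the nodes on levels $0,\dots,n$ and specifies numbers $z_1,\dots,z_n>0$ such that:

- $s$ is alone on level $0$ and $t$ is alone on level $n$;
- every active edge $e$ from level $i$ to level $j$ has $i<j$ and $f_er_e=z_{i+1}\oplus\dots\oplus z_j$;
- no idle edge leads to a higher level.

**Lemma 7.** (Layers) *Let a flow $f$ in $N$ have a layering. If $f$ has no idle edge, or if $F$ never has an active cycle, then $F(N)=f$.*

*Proof.* Replace each edge $e$ from level $i$ to level $j>i$ by a chain of edges with resistances $z_{i+1}/f_e,\dots,z_j/f_e$, and put its inner nodes on the intermediate levels. By homogeneity, this chain is equivalent to $e$. Call the result $N'$ and extend $f$ to it. For every $k$, the values of $f$ on the edges from level $k-1$ to level $k$ add up to $1$.

Merge each level of $N'$ into one node, obtaining $M$. Under $F(M)$, some edge from level $k-1$ to level $k$ is active for every $k$. An active edge that does not lead upwards would therefore close an active cycle. By assumption, all such edges are idle or absent, and we may delete them by Lemma 2(a).

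What remains is a series composition of bundles of parallel edges. In the $k$-th bundle, the flows are proportional to the numbers $f_e/z_k$, so they equal $f_e$. Thus $F(M)=f$. Node Split gives $F(N')=f$, and Lemma 2(e) gives $F(N)=f$. ∎

A *Wheatstone bridge* is a network on nodes $s,u,v,t$ with the five edges $su,sv,uv,ut,vt$.

**Lemma 8.** (Identification) *The operation $\oplus$ is not the minimum. If it is a power sum, then $F$ is $p$-Flow Betweenness with $p=1+1/\beta$. If it is the maximum, then $F$ is $\infty$-Flow Betweenness. If $x\oplus y=x$, then $F$ is Random Walk Betweenness, and if $x\oplus y=y$, then it is Reverse Random Walk Betweenness.*

*Proof.* **Minimum.** Take the Wheatstone bridge with unit edges. One flow puts $0$ on $uv$ and $1/2$ on the other edges. It has a layering with $u,v$ on level $1$ and $z=(\frac12,\frac12)$. Another flow puts $2/3$ on $su,vt$ and $1/3$ on the other edges. It has a layering with $s,u,v,t$ on levels $0,1,2,3$ and $z=(\frac23,\frac13,\frac23)$. By Lemmas 6 and 7, $F$ selects both flows, a contradiction.

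**Power sum.** Let $N$ be padded and let $f$ be its $p$-flow. The Karush–Kuhn–Tucker conditions for $\mathcal E_p$ give a potential $\pi$ on the nodes such that every active edge $e$ from $u$ to $v$ satisfies
$$\pi(v)-\pi(u)=\ell_e(f_e/c_e)^{p-1}=\left(f_e\ell_e^\beta/c_e\right)^{1/\beta},$$
and every idle edge from $u$ to $v$ satisfies $\pi(v)\le\pi(u)$.

The potentials of active inner nodes lie between those of the inner ends of the two padding edges. Truncate the potentials of the other inner nodes to this interval, which preserves the conditions. Let $\pi_0<\dots<\pi_n$ be the resulting values, use them as levels, and put $z_k=(\pi_k-\pi_{k-1})^\beta$. Every edge from level $i$ to level $j>i$ then satisfies
$$f_e\ell_e^\beta/c_e=\left(z_{i+1}^{1/\beta}+\dots+z_j^{1/\beta}\right)^\beta,\tag{1}$$
and all other edges are idle. This is a layering, so $F(N)=f$ by Lemmas 6 and 7.

**Maximum.** Let $N$ be padded. The construction leading to (1) does not involve $F$, so we can carry it out for every $\beta>0$. We have $f_e\le1$ because $p$-flows have no active cycles. Some edge crosses each gap between consecutive levels, so by (1) the numbers $z_k$ stay bounded as $\beta\to0$.

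Choose a sequence $\beta\to0$ along which the levels are constant and all $f_e$ and $z_k$ converge. In the limit, $f$ is a flow, every edge from level $i$ to level $j>i$ has
$$f_e/c_e=\max(z_{i+1},\dots,z_j),$$
and all other edges are idle. The padding edges give $z_1=z_n=1$. Unite levels $k-1$ and $k$ whenever $z_k=0$. The result is a layering for the maximum, so $F(N)=f$ by Lemmas 6 and 7.

The flow $f$ was constructed without reference to $F$. By Lemma 1, $\infty$-Flow Betweenness satisfies the axioms, and its series operation is the maximum. So it also selects $f$.

**Projections.** Let $x\oplus y=x$ and let $N$ be padded. The voltage of a walk is the density of its first edge. By (V), applied to walks ending at $t$, active edges that leave the same node have equal densities. By the description in the proof of Lemma 1, it remains to show that no active node $u$ has a live idle outgoing edge.

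Suppose that it does. Follow this edge and then a path towards $t$, stopping at the first active node $v$. This gives an idle path or cycle $R$. Take active $s$–$t$ walks through $u$ and through $v$, and form $X$ as in Lemma 3(b). Replace its five chains by equivalent edges. By Lemmas 3(b) and 2(e), we obtain a Wheatstone bridge in which $F$ leaves $uv$ idle.

However, the random-walk flow in this bridge is positive on all five edges. It has a layering with $s,u,v,t$ on levels $0,1,2,3$, where $z_k$ is the common density of the edges leaving level $k-1$. By Lemma 7, $F$ selects this flow, a contradiction.

If $x\oplus y=y$, apply this argument to the centrality that evaluates $F$ on the reversed network. ∎

Lemmas 1, 4, 5 and 8 together prove Theorem 1.

## B Proof of Theorem 3

### B.1 Centralities ⇒ Axioms

Orient the edges arbitrarily and allow signed values. The proof of Lemma 1 for $1<p\le\infty$ then applies with absolute values in $\mathcal E_p$ and in $(*)$. The uniqueness argument shows that two functions satisfying $(*)$ have equal absolute values. They also have equal signs, since otherwise their average, taken as $g$, would contradict $(*)$.

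### B.2 Axioms ⇒ Centralities

Let $F$ satisfy Axioms 1–4. Lemmas 2 and 3 hold with the same proofs, where active walks follow the directions of the flow. In Lemma 2(b), $\varphi$ is still non-negative, because opposite flows on parallel edges would form a cycle. We now prove (M1)–(M3).

**Proof of (M1).** Let $a\prec b$ and $b'>b$. In $(a,1)\parallel(b,1)$, subdivide the second edge and attach a loop $(b'-b,1)$ at the new node. The loop is idle, so by Lemma 2(a) the whole second branch is idle. Split the new node so that the loop becomes the middle edge of this branch. Node Split and Edge Subdivision give $a\prec b'$.

Hence Lemma 4 holds with the same proof. Assume from now on that $a\prec b$ never holds. As before, single edges have finite positive resistances $\rho(\ell)/c$.

**Proof of (M2).** The whole network is a module with source $t$ and target $s$. By Module Locality, exchanging $s$ and $t$ only reverses the flow. For single edges $A$ and $B$, this exchange swaps the two branches of $AB\parallel BA$. Hence $AB\sim BA$.

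Suppose that $\operatorname{sh}(AB,I)=\alpha\in\{0,1\}$. By Lemma 2(e), we may assume that $A$ and $B$ have length one. Lemma 2(c) gives $\operatorname{sh}(AB,A)=\operatorname{sh}(AB,B)=\alpha$. So Lemma 2(d,e) gives
$$\alpha=\operatorname{sh}(ABAB,AB)=\operatorname{sh}(AABB,AB).$$
On the other hand, $\operatorname{sh}(AA,A)=\operatorname{sh}(BB,B)=1/(1+\rho(2))$. By Lemma 2(d), the right-hand side has this value too, which lies strictly between $0$ and $1$. This is a contradiction.

So every chain of two edges is equivalent to a single edge. Lemma 2(e) and induction give (M2).

The operation $\oplus$ is now defined as before, and it is commutative. Lemma 7 does not use (M3), and $F$ has no active cycles by definition. So that lemma holds, where each idle edge of a layering must now have both ends on one level.

**Proof of (M3).** Put $g(0)=1$ and $g(x)=1\oplus x$ for $x>0$. Suppose that $g(x)>g(x')$ for some $0\le x<x'$. Define
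$$\gamma=\frac{g(x)-g(x')}{x'-x}>0,\qquad \alpha=\gamma x+g(x)=\gamma x'+g(x').$$
Take the Wheatstone bridge with resistances
$$r_{su}=r_{vt}=1/\alpha,\qquad r_{sv}=r_{ut}=1,\qquad r_{uv}=1/\gamma.$$
For $y\in\{x,x'\}$, let $D=\alpha+g(y)$. Send $\alpha/D$ along $su$ and $vt$, send $g(y)/D$ along $sv$ and $ut$, and send $\gamma y/D$ along $uv$. This is a flow because $\alpha=\gamma y+g(y)$.

If $y>0$, this flow has a layering with $s,u,v,t$ on levels $0,1,2,3$ and $z=(1/D,\,y/D,\,1/D)$. If $y=0$, it has one with $u,v$ on level $1$ and $z=(1/D,\,1/D)$. By Lemma 7, $F$ selects the flow for both values of $y$. The two flows differ on $su$, a contradiction.

Thus $g$ is non-decreasing on $[0,\infty)$. By homogeneity and commutativity, $\oplus$ is non-decreasing in each argument and $x\oplus y\ge x$. The latter shows that $\rho$ is non-decreasing, which proves (M3).

Lemma 5 now applies. Commutativity excludes the projections, and $x\oplus y\ge x$ excludes the minimum. The two remaining cases are handled as in Lemma 8, where the optimality conditions now give equal potentials to the ends of every idle edge. ∎

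## C Proof of Theorem 4

Current-Flow Betweenness satisfies Module Locality and Node Split by Theorem 3, and it satisfies Cycle Atom by Ohm's law.

Conversely, let $F$ satisfy the three axioms. The proofs of Lemma 2(a,c,e) stay within unweighted networks, so these parts hold. Let $G_k$ be the parallel composition of $k$ chains with $k$ edges each. By Cycle Atom and Lemma 2(c), each of these chains carries $1/k$ times as much as $I$ in $I\parallel G_k$. Hence $G_k\sim I$.

Let $N$ be padded, let $f$ be its unit electrical current, and let $\pi$ be its potential, increasing along the current from $\pi(s)=0$. Give nodes disconnected from $s$ the potential of the neighbor of $s$. All potentials are rational, so $D\pi$ is integral for some positive integer $D$. Place each node $v$ on level $D\pi(v)$. Then $s$ and $t$ are alone on the extreme levels, and an edge whose ends are $k$ levels apart has $f_e=k/D$.

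Replace every such edge with $k\ge1$ by $G_k$, putting the new nodes on the intermediate levels, and call the result $N'$. One unit of current crosses each gap between consecutive levels, so exactly $D$ edges of $N'$ cross it.

Merging each level gives a series of bundles of $D$ parallel edges, together with some loops. The loops are idle, and by symmetry every other edge carries $1/D$. This is also a flow in $N'$, so by Node Split it equals $F(N')$. Thus each copy of $G_k$ carries $k/D$, and Lemma 2(e) gives $F(N)=f$. ∎
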